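\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cov}{\omega^{\mathrm{cov}}}
\newcommand{\Rst}{R_{\mathrm{st}}}
\newcommand{\Rfc}{R_{\mathrm{fc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NDP}{\texttt{ND-P}}
\newcommand{\NDL}{\texttt{ND-L}}

\title{Best Policy Identification with Fixed Budget:\\
The Oracle Error Exponent up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner explores an episodic Markov Decision Process (MDP) with unknown
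rewards and transitions for $T$ episodes, and must then name its optimal
policy. We ask how close its error exponent can come to that of an oracle
whose sampling scheme is tuned to the MDP. In bandits the loss is logarithmic
in the number of arms. We prove that it remains logarithmic in reinforcement
learning. When reward means are bounded away from $0$ and $1$, one anytime
algorithm attains the oracle exponent, and also the optimal fixed-confidence
rate, up to a factor $O(\log N)$, where $N$ is the number of state-action
pairs. This holds on every MDP whose oracle exponents lie below an explicit
threshold that does not involve the gaps. The logarithm is necessary. So is a
threshold: without one, every algorithm loses a factor $\Omega(N)$. The proof
rests on a new Large Deviation inequality, which shows that any model-dependent
allocation rule can be tracked even though the learner does not know how to
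reach the states.
\end{abstract}

\section{Introduction}

We study best policy identification with a fixed budget. The states form layers
$\cS_1=\{s_1\},\cS_2,\dots,\cS_H$ of at most $S$ states each, followed by
$\cS_{H+1}=\{\bot\}$. There are $A\ge2$ actions and $N\le SAH$ state-action
pairs. Playing a pair $x=(s,a)$ in layer $h$ produces an outcome
$y=(b,s')\in\{0,1\}\times\cS_{h+1}$ with unknown law $M_x$. We call $M=(M_x)_x$
an \emph{MDP} if the reward $b$ and the next state $s'$ are independent and the
mean reward $r_M(x)$ lies in $(0,1)$. A policy maps states to actions. It is
\emph{optimal} if it maximizes the expected remaining reward from every state.
Let $\Lambda$ be the set of MDPs in which every state is reachable and the
optimal policy $\pi_M$ is unique. The learner runs $T$ episodes from $s_1$,
choosing actions adaptively, and returns a policy $\hat\pi$. Its error exponent
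is
\[
\mathsf E(M)=\liminf_{T\to\infty}\frac1T\log\frac1{\PP_M[\hat\pi\ne\pi_M]} .
\]
The case $H=1$ is best arm identification. \citet{WTP} developed a Large
Deviation analysis of adaptive algorithms for that case, and asked for an
extension to best policy identification.

\medskip\noindent
{\bf Oracle exponents.} For a distribution $p$ over policies, let $d^p_M(x)$ be
the probability that an episode visits $x$ when its policy is drawn from $p$.
Set $D^p(M',M)=\sum_x d^p_{M'}(x)\KL(M'_x,M_x)$, and let $\Alt(M)$ be the set of
MDPs in which $\pi_M$ is not optimal. There are two standard benchmarks:
\begin{equation}\label{eq:oracles}
\Rst(M)=\sup_p\inf_{M'\in\Alt(M)}D^p(M',M),\qquad
\Rfc(M)=\sup_p\inf_{M'\in\Alt(M)}D^p(M,M').
\end{equation}
The first is the rate of the static oracle, which tunes a non-adaptive sampling
scheme to $M$ \citep{GJ,HHZ}. For $H=1$ it is the conjectured bound from which
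\citet{WTP} start. The second is the inverse of the characteristic time of the
fixed-confidence problem \citep{GK,AP}. We write $R^\star=\max\{\Rst,\Rfc\}$.

\medskip\noindent
{\bf The difficulty of adapting.} A natural algorithm estimates $M$ and samples
as the oracle would for the estimate. But the error probability is
exponentially small, so one cannot neglect the exponentially rare runs in which
the estimate is wrong. In a bandit, the learner can at least pull any arm it has
neglected. In an MDP, a state may appear for a while and then stop appearing.
The visit counts are then outside the learner's control on precisely the runs
that determine $\mathsf E(M)$.

\medskip\noindent
{\bf Contributions.}

\noindent
(a) We introduce \emph{Shadow Tracking}. Given any rule that assigns to each
model $Q$ an allocation $\omega(Q)$ feasible in $Q$, it produces models
$Q_1,Q_2,\dots$ whose large deviations are controlled as if $Q_t$ had been
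sampled exactly according to $\omega(Q_t)$ (Theorem~\ref{thm:track}).

\noindent
(b) We construct an allocation rule, \emph{Nested Designs}, with which Shadow
Tracking satisfies
\begin{equation}\label{eq:main}
\mathsf E(M)\ \ge\ c\,\frac{\min\{R^\star(M),\,1/B(M)\}}{\log(N/v(M))},
\qquad B(M)=\frac{N^2H^4}{w(M)\,v(M)},
\end{equation}
for every $M\in\Lambda$ (Theorem~\ref{thm:main}). Here $c>0$ is universal,
\[
v(M)=\min_x r_M(x)(1-r_M(x)),\qquad w(M)=\min_x\max_p d^p_M(x).
\]
The algorithm knows neither $T$ nor any of these quantities. The term $B$ does
not involve the gaps, so on hard instances the minimum in \eqref{eq:main} is
$R^\star(M)$.

\noindent
(c) We show that the factor $\log N$ cannot be improved, and that no bound of
the form \eqref{eq:main} holds without a cap (Theorem~\ref{thm:lower}). Thus
adapting to small gaps costs a logarithm, whereas finding a rare state can cost
a factor of order $N$.

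\section{Related Work}

In bandits with $K$ arms, Successive Rejects \citep{ABM} loses a factor
$\log K$ against the gap-based complexity. A logarithmic loss is unavoidable
\citep{CL,Deg,Gol}. \citet{WTP} connect the large deviations of the empirical
means to those of the realized allocation, and use this to analyze elimination
algorithms. \citet{KTH} track model-dependent allocations by storing samples of
each arm and using them with a delay. \citet{KJH} show that half the value of a
one-shot allocation game is attainable. Our Corollary~\ref{cor:vote} is the
counterpart of that result for MDPs. The bandit constructions require that any
arm can be pulled at will.

Best policy identification has mostly been studied with fixed confidence
\citep{AP,AGP,WSJ,WJ,NWRJ,KJ}. We use the objective of \citet{AP}, an optimal
action in every state. \citet{Bal} convert fixed-confidence algorithms into
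fixed-budget ones, with logarithmic losses in the sample complexity. Closest to
our question, \citet{HHZ} compute the error exponent of a fixed behavior policy
in ergodic discounted MDPs. They assess an adaptive algorithm by the exponent of
its limiting behavior policy, which does not bound the error probability of the
algorithm itself. We know of no published adaptive algorithm for MDPs whose
exponent is shown to be within a logarithm of either benchmark in
\eqref{eq:oracles}.

We borrow several ideas. Shadow Tracking follows the response-based
approachability of \citet{BS}: the learner plays its side of a zero-sum game,
and takes as its target the response to the opponent's optimal strategy. The
steering direction comes from online linear optimization, as in \citet{ABH}. Our
game is solved by a risk-sensitive Bellman recursion \citep{HM}. Nested Designs
uses experimental design on differences of candidates \citep{SLM,FJJR,NWRJ},
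the idea of shrinking the candidate set until a design value drops by a constant
factor \citep{KJKJ}, and a covering mixture as in \citet{JKSY}.

\section{Large Deviation Analysis of Tracking in MDPs}\label{sec:track}

We first fix notation. We then describe Shadow Tracking, state its guarantee,
and prove it.

\subsection{Models and allocations}

A \emph{model} is any family $Q=(Q_x)_x$ of laws on outcomes. It is
\emph{positive} if $Q_x(y)>0$ for all $x,y$. We write $\pi_Q$ for an optimal
policy of $Q$, with ties broken by a fixed rule. The allocations feasible in $Q$
form the polytope $\Omega(Q)=\{d^p_Q\}_p$, and each has total mass $H$. An
\emph{allocation rule} maps every positive model $Q$ to some
$\omega(Q)\in\Omega(Q)$. Let $\rho(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the
Hellinger distance, and define
\[
\Psi(Q,\omega;M)=\sum_{x,y}\omega(x)Q_x(y)\log\frac{Q_x(y)}{M_x(y)},\qquad
\Phi(Q,\omega;M)=\sum_x\omega(x)\rho(Q_x,M_x)^2 .
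\]
We also use the formula for $\Psi$ when $M$ is replaced by an unnormalized
positive vector.

\subsection{Shadow Tracking}

Given a real vector $\theta$ indexed by pairs $(x,y)$, set $U(\bot)=0$ and
compute backwards
\begin{equation}\label{eq:bellman}
\begin{gathered}
U(x)=\log\sum_{y=(b,s')}e^{\theta(x,y)+U(s')},\qquad U(s)=\min_aU(s,a),\\
Q^\theta_x(y)=e^{\theta(x,y)+U(s')-U(x)} .
\end{gathered}
\end{equation}
Then $Q^\theta$ is a positive model, which we call the \emph{shadow model}. Let
$a^\theta$ be a policy attaining the minima in \eqref{eq:bellman}.

\begin{algorithm}[h]
\caption{Shadow Tracking}\label{alg}
{\bf Input:} an allocation rule $\omega(\cdot)$. Set $G_0\leftarrow0$\;
\For{$t=1,2,\dots$}{
$\theta_t\leftarrow G_{t-1}/\sqrt t$, \ $Q_t\leftarrow Q^{\theta_t}$, \
$\omega_t\leftarrow\omega(Q_t)$\;
run one episode with $a^{\theta_t}$, and let $f_t$ be the indicator vector of the
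$H$ observed pairs $(x,y)$\;
$g_t(x,y)\leftarrow\omega_t(x)Q_{t,x}(y)$, \ $G_t\leftarrow G_{t-1}+f_t-g_t$\;
}
When stopped after $T$ episodes, return a most frequent policy among
$\pi_{Q_1},\dots,\pi_{Q_T}$.
\end{algorithm}

The algorithm does not execute the allocation $\omega_t$. It only records the
observations $g_t$ that $\omega_t$ would produce on average if $Q_t$ were true.
The difference between real and recorded observations then steers both the
exploration and the next shadow model.

\begin{theorem}\label{thm:track}
For every allocation rule, every model $M$, every $T\ge1$ and every positive
vector $\bar M$ with $\bar M\ge M$ entrywise,
\[
\EE_M\exp\Big(\sum_{t=1}^T\Psi(Q_t,\omega(Q_t);\bar M)\Big)\le
\exp\Big(\sqrt T\big(\tfrac12\|\log\bar M\|_2^2+2H\big)\Big).
\]
\end{theorem}

\noindent
We make three remarks before the proof.

\medskip\noindent
{\it (a) No tracking error appears.} If $M$ is positive, take $\bar M=M$. Then
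\[
\PP_M\Big[\frac1T\sum_{t=1}^T\Psi(Q_t,\omega(Q_t);M)\ge u\Big]
\le e^{-Tu+O(\sqrt T)} .
\]
Theorem~1 of \citet{WTP} concerns the empirical means and the realized
allocation, and involves the rate function of the latter. Here the allocation is
the prescribed one, and the estimate is adjusted instead.

\noindent
{\it (b) No regularity is needed.} The rule may be discontinuous, and no forced
exploration is added.

\noindent
{\it (c) From one-shot bounds to error bounds.} By the next corollary, it
suffices to design a rule that separates each single model from the MDPs that
disagree with it.

\begin{corollary}\label{cor:vote}
Let $M\in\Lambda$. Suppose that $\Phi(Q,\omega(Q);M)\ge R\ge0$ for every positive
$Q$ with $\pi_Q\ne\pi_M$. Then for all $T\ge1$,
\[
\PP_M[\hat\pi\ne\pi_M]\le\exp\big(-TR/2+SN\sqrt T\,(3+\log^2T)\big).
\]
\end{corollary}

\subsection{Proofs of Theorem~\ref{thm:track} and Corollary~\ref{cor:vote}}

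\begin{proof}[Proof of Theorem~\ref{thm:track}]
By \eqref{eq:bellman}, $\theta(x,y)-\log Q^\theta_x(y)=U(x)-U(s')$. Let $f$ be
the indicator vector of any trajectory, with states $s_h$ and pairs $x_h$.
Telescoping gives
\[
\ip{\theta-\log Q^\theta}{f}=U(s_1)+\sum_{h=1}^H\big(U(x_h)-U(s_h)\big)\ge U(s_1),
\]
with equality if the trajectory follows $a^\theta$. The trajectory $f_t$ follows
$a^{\theta_t}$. Since $\omega_t\in\Omega(Q_t)$, the vector $g_t$ is a convex
combination of trajectory indicators. Hence, for every realization,
\begin{equation}\label{eq:step}
\ip{\log Q_t}{f_t-g_t}\ge\ip{\theta_t}{f_t-g_t}.
\end{equation}
We have $\|f_t-g_t\|_2^2\le2H$. Summation by parts and Young's inequality give
\begin{align*}
\sum_{t=1}^T\ip{\theta_t}{f_t-g_t}
&=\sum_{t=1}^T\frac{\|G_t\|_2^2-\|G_{t-1}\|_2^2-\|f_t-g_t\|_2^2}{2\sqrt t}
\ge\frac{\|G_T\|_2^2}{2\sqrt T}-2H\sqrt T\\
&\ge\ip{\log\bar M}{G_T}-K_T,
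\end{align*}
where $K_T=\sqrt T(\frac12\|\log\bar M\|_2^2+2H)$. Together with \eqref{eq:step},
\[
\sum_t\ip{\log Q_t-\log\bar M}{f_t}\ge\sum_t\ip{\log Q_t-\log\bar M}{g_t}-K_T
=\sum_t\Psi(Q_t,\omega_t;\bar M)-K_T .
\]
Since $\bar M\ge M$, the exponential of the left side is at most the product of
the ratios $Q_{t,x}(y)/M_x(y)$ over all observations. Each $Q_t$ is determined
before episode $t$, so this product has expectation at most $1$ under $\PP_M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vote}]
Take $\bar M=\max\{M,1/T\}$. Each pair has at most $2S$ outcomes, so
$\|\log\bar M\|_2^2\le2SN\log^2T$. From $\log u\ge2-2/\sqrt u$,
\[
\sum_yQ_x(y)\log\frac{Q_x(y)}{\bar M_x(y)}\ge2-2\sum_y\sqrt{Q_x(y)\bar M_x(y)}
\ge\rho(Q_x,M_x)^2-2\sqrt{2S/T}.
\]
If $\hat\pi\ne\pi_M$, then $\pi_{Q_t}\ne\pi_M$ for at least $T/2$ indices $t$.
On this event $\sum_t\Psi(Q_t,\omega_t;\bar M)\ge TR/2-2H\sqrt{2ST}$. Apply
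Markov's inequality and Theorem~\ref{thm:track}, and use $2H\le N$.
\end{proof}

\section{Nested Designs Algorithms}

We now choose the allocation rule. There are two variants. \NDP{} compares whole
policies and has the optimal logarithmic loss. \NDL{} works layer by layer and
is cheaper to compute.

\subsection{The \NDP{} and \NDL{} algorithms}\label{sec:nd}

For any model $Q$, let $r_Q$ be its vector of mean rewards and $V_Q$ its optimal
value function. For $y=(b,s')$ and $x=(s,a)$, set
\[
Z_Q(y)=b+V_Q(s')\in[0,H],\qquad\sigma_Q^2(x)=\mathrm{Var}_{Q_x}(Z_Q),\qquad
w_Q(s)=w_Q(x)=\max_pd^p_Q(x).
\]
Now fix a positive $Q$, so that $v_Q:=\min_x\sigma_Q^2(x)>0$. For each pair $x$
choose a policy that maximizes the probability of visiting $x$. The average
$\cov\in\Omega(Q)$ of their $N$ allocations satisfies $\cov\ge w_Q/N$.

Let $d^\pi_s(x)$ be the probability of visiting $x$ in $Q$ when $\pi$ is started
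from $s$. A \emph{candidate} is a pair $(s,\pi)$. Its feature and its gap are
\[
\phi_{s,\pi}=\sqrt{w_Q(s)}\,\big(d_s^{\pi_Q}-d_s^\pi\big),\qquad
\Delta_{s,\pi}=\ip{\phi_{s,\pi}}{r_Q}\ge0 .
\]
Let $\cA(\varepsilon)$ be the set of candidates with gap at most $\varepsilon$.
With the convention $0/0=0$, define
\[
|\phi|_\omega^2=\sum_x\frac{\sigma_Q^2(x)\phi(x)^2}{\omega(x)},\qquad
\kappa(\varepsilon)=\min_{\omega\in\Omega(Q)}\
\max_{(s,\pi)\in\cA(\varepsilon)}|\phi_{s,\pi}|_\omega^2 .
\]
The minimum is attained, by lower semicontinuity and compactness.

Let $J\ge1$ be the smallest integer with $4^Jv_Q\ge NH^3$. For $j=1,\dots,J$, let
$\varepsilon_j$ be the largest gap of a candidate such that
$\kappa(\varepsilon_j)\le4^jv_Q$, and let $\omega^j$ attain
$\kappa(\varepsilon_j)$. If there is no such gap, set $\omega^j=\cov$. \NDP{} is
Algorithm~\ref{alg} with the rule
\begin{equation}\label{eq:rule}
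\omega(Q)=\frac12\cov+\frac1{2J}\sum_{j=1}^J\omega^j .
\end{equation}

For \NDL{}, we carry out the same construction once for each layer $h$. We keep
only the candidates $(s,\pi)$ with $s\in\cS_h$ and $\pi=\pi_Q$ outside $s$. The
rule is the average of the $H$ resulting allocations \eqref{eq:rule}. It
requires at most $N$ convex programs of polynomial size. The programs of \NDP{}
are convex too, but have exponentially many constraints.

\subsection{Analysis of \NDP{} and \NDL{}}

Set $\ell(M)=\log(N/v(M))$ for \NDP{} and $\ell(M)=H\log(N/v(M))$ for \NDL{}.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that, under \NDP{} or \NDL{}, for every
$M\in\Lambda$ and every $T\ge1$,
\[
\PP_M[\hat\pi\ne\pi_M]\le\exp\Big(-cT\,\frac{\min\{R^\star(M),1/B(M)\}}{\ell(M)}
+SN\sqrt T\,(3+\log^2T)\Big).
\]
In particular, \NDP{} satisfies \eqref{eq:main}.
\end{theorem}

The theorem follows from Corollary~\ref{cor:vote} and the next deterministic
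statement. We have not optimized the constants.

\begin{proposition}\label{prop:oneshot}
There is a universal constant $c'>0$ such that, for both rules, every
$M\in\Lambda$ and every positive $Q$ with $\pi_Q\ne\pi_M$,
\[
\Phi(Q,\omega(Q);M)\ge c'\min\{R^\star(M),1/B(M)\}/\ell(M).
\]
\end{proposition}

\noindent
{\it Proof sketch.} The complete proof is in Appendix~\ref{app:main}. Suppose
that $\alpha^2\asymp\ell\,\Phi$ is much smaller than $1/B$. The covering part of
the rule then forces $Q$ to be close to $M$, and $M$ can be treated as a
perturbation of the rewards of $Q$.

Consider the smallest set $\cA(\varepsilon)$ that contains $(s,\pi_M)$ for all
$s$, and let $\kappa$ be its design value. Thanks to the normalization
$\sqrt{w_Q(s)}$, we have $v_Q\le\kappa\le NH^3$, however small the gaps and the
visit probabilities are. So one of the $J$ designs is nearly optimal for this
set. It follows that all its candidates have gaps $O(\alpha\sqrt\kappa)$ under
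the perturbed rewards.

On the other hand, every sampling scheme leaves one of these candidates with
variance at least of order $\kappa$. Tilting $M$ along that candidate changes
the optimal policy at an information cost $O(\alpha^2)$. The unknown $\kappa$
cancels, and $R^\star(M)=O(\alpha^2)$. \hfill$\Box$

\medskip\noindent
{\bf Example.} Suppose that some suboptimal action of $M$ has action-value gap
$\Delta\le v\sqrt w/(3NH^2)$, where $v=v(M)$ and $w=w(M)$. Raising its mean
reward by $2\Delta$ gives an element of $\Alt(M)$. Both divergences in
\eqref{eq:oracles} are then at most $8\Delta^2/v\le1/B$. So one small gap is
enough for \NDP{} to satisfy $\mathsf E(M)\ge cR^\star(M)/\log(N/v)$.

\section{Limits of Adaptation}

Both losses in \eqref{eq:main} are necessary, for either benchmark. Write
$R_\star=\min\{\Rst,\Rfc\}$. An algorithm is \emph{consistent} if its error
probability tends to $0$ on all of $\Lambda$.

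\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following hold.

\noindent
(a) For all $A\ge2$ and $H\ge1$, there is a state space with $S\le2$ on which,
for every consistent algorithm and every $\epsilon>0$, some $M\in\Lambda$
satisfies
\[
w(M)=1,\quad v(M)\ge\tfrac3{16},\quad R^\star(M)\le\epsilon,\quad
\mathsf E(M)\le C\,R_\star(M)/\log N .
\]
(b) For $A=2$ and all $H\ge2$, there is a state space with $N=2^H+2$ on which,
for every algorithm and every small enough $w>0$, some $M\in\Lambda$ satisfies
\[
w(M)=w,\quad v(M)=\tfrac3{16},\quad R_\star(M)\ge w/1000,\quad
\mathsf E(M)\le12w/N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) adapts the construction of
\citet{CL}. It applies even with two actions, and in the regime where the cap
$1/B$ is inactive. Together with Theorem~\ref{thm:main}, it shows that the
worst-case loss in this regime is $\Theta(\log N)$ when $v(M)\ge3/16$. In part
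(b), the oracle knows which of $\Theta(N)$ pairs leads to a rare state, while
the learner has to search for it.

\section{Conclusion}

We have shown that model-dependent allocations can be tracked in an unknown MDP
at the Large Deviation scale. With a suitable rule, this brings the error
exponent within a logarithm of the static oracle and of the fixed-confidence
rate, on all sufficiently hard instances.

Three questions remain open. (i) What is the right cap? Our bounds leave a
polynomial gap between $wv/(N^2H^4)$ and $w/N$. (ii) Can the extra factor $H$ of
\NDL{} be removed while keeping programs of polynomial size? (iii) What is the
loss if the returned policy need only be optimal from $s_1$? Our lower bound on
$\kappa$ uses the fact that every state counts.

\appendix

\section{Technical lemmas towards the proof of Proposition~\ref{prop:oneshot}}

We write $PZ$ for the expectation of $Z$ under $P$. We use the standard bounds
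$\rho(P,P')^2\le\KL(P,P')$ and $\|P-P'\|_1\le2\rho(P,P')$.

\begin{lemma}\label{lem:hell}
Let $Z$ take values in $[0,H]$, with standard deviations $\sigma$ under $P$ and
$\sigma'$ under $P'$. With $\rho=\rho(P,P')$,
\[
|\sigma-\sigma'|\le H\rho,\qquad|(P-P')Z|\le\rho\min\{H,\,2\sigma+H\rho\}.
\]
\end{lemma}
\begin{proof}
Let $\bar Z=Z-PZ$. Then $\sigma'\le\|\sqrt{P'}\bar Z\|_2\le\sigma+H\rho$, and the
first claim follows by symmetry. Next, $|(P-P')Z|\le\frac H2\|P-P'\|_1\le H\rho$.
Finally, apply Cauchy--Schwarz to
$(P-P')Z=\ip{\sqrt P-\sqrt{P'}}{(\sqrt P+\sqrt{P'})\bar Z}$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $Z\in[0,H]$ have variance $\sigma^2>0$ under $P$, and let
$|z|\le\sigma^2/(4H)$. There is a law $P_u\propto Pe^{uZ}$ with $(P_u-P)Z=z$ and
$\max\{\KL(P,P_u),\KL(P_u,P)\}\le4z^2/\sigma^2$.
\end{lemma}
\begin{proof}
Let $k(u)=\log Pe^{uZ}$. For $|u|\le1/(2H)$ we have $P/2\le P_u\le2P$, so
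$k''(u)=\mathrm{Var}_{P_u}(Z)\in[\sigma^2/2,2\sigma^2]$. Hence $k'(u)-k'(0)=z$
has a solution with $|u|\le2|z|/\sigma^2\le1/(2H)$. The two divergences equal
$k(u)-uk'(0)$ and $uk'(u)-k(u)$. Both are at most $\sigma^2u^2$.
\end{proof}

Fix a positive model $Q$. For a function $f$ on pairs and a model $M'$, define
\[
\|f\|_Q^2=\sum_xw_Q(x)f(x)^2,\quad
\eta(M')^2=\sum_xw_Q(x)\rho(Q_x,M'_x)^2,\quad
\zeta_{M'}(x)=(M'_x-Q_x)Z_{M'} .
\]

\begin{lemma}\label{lem:comp}
Let $M'$ and $M''$ be models.

\noindent
(i) For all $p$ and $x$, $d^p_{M'}(x)\le3d^p_Q(x)+6H\eta(M')^2$.

\noindent
(ii) For all $s,\pi,f$, $\sqrt{w_Q(s)}\,\ip{d^\pi_s}{|f|}\le\sqrt H\,\|f\|_Q$.

\noindent
(iii) The decision process with the transitions of $Q$ and mean rewards
$r_Q+\zeta_{M'}$ has the same optimal values and optimal policies as $M'$.
Moreover,
\[
|V_{M'}(s)-V_{M''}(s)|\le\sqrt{H/w_Q(s)}\;\|\zeta_{M'}-\zeta_{M''}\|_Q .
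\]
\end{lemma}
\begin{proof}
(i) It suffices to treat a single policy $\pi$. For every pair $x'$, Young's
inequality gives, entrywise,
\[
M'_{x'}\le(1+1/H)Q_{x'}+(1+H)\big(\sqrt{M'_{x'}}-\sqrt{Q_{x'}}\big)^2 .
\]
So $M'_{x'}F\le(1+1/H)Q_{x'}F+2H\rho(Q_{x'},M'_{x'})^2$ for every function $F$
with values in $[0,1]$. Apply this in each layer preceding that of $x$, with
$F(s')$ the probability of visiting $x$ from $s'$ under $\pi$ in $M'$. We get
\[
d^\pi_{M'}(x)\le(1+1/H)^H\Big(d^\pi_Q(x)
+2H\sum_{x'}d^\pi_Q(x')\rho(Q_{x'},M'_{x'})^2\Big).
\]
Conclude with $d_Q^\pi\le w_Q$.

(ii) One way to visit $x$ is to aim for $s$ and then follow $\pi$. Therefore
\begin{equation}\label{eq:reach}
w_Q(s)\,d_s^\pi(x)\le w_Q(x).
\end{equation}
Now use Cauchy--Schwarz and $\sum_xd_s^\pi(x)\le H$.

(iii) We have $r_Q(x)+\zeta_{M'}(x)+Q_xV_{M'}=M'_xZ_{M'}$. So $V_{M'}$ solves the
Bellman equation of the new process, with the same action values as in $M'$. In
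particular $V_{M'}(s)=\max_\pi\ip{d_s^\pi}{r_Q+\zeta_{M'}}$, and the last claim
follows from (ii).
\end{proof}

\section{Proof of Proposition~\ref{prop:oneshot}}\label{app:main}

Fix $M$ and $Q$, and drop the argument $M$ from $w,v,B,\ell$. Let
$\Phi=\Phi(Q,\omega(Q);M)$ and $\alpha=\sqrt{200\,\ell\,\Phi}$. Since $Q\ne M$
and $\omega(Q)>0$, we have $\alpha>0$. It suffices to prove that
$R^\star(M)\le11664\,\alpha^2$ whenever
\begin{equation}\label{eq:small}
\alpha\le\frac\delta{\sqrt B}=\frac{\delta\sqrt{wv}}{NH^2},\qquad\delta=10^{-5}.
\end{equation}

\medskip\noindent
\underline{Step 1. $Q$ is close to $M$.}
From $\omega(Q)\ge w_Q/(2N)$ we get $\eta(M)^2\le2N\Phi\le N\alpha^2$. By
\eqref{eq:small}, $6H\eta(M)^2\le w/4$. Lemma~\ref{lem:comp}(i) then gives
$w\le3w_Q(x)+w/4$, that is, $w_Q\ge w/4$. Hence, for all $f$, $M'$ and $M''$,
\begin{equation}\label{eq:sup}
\|f\|_\infty\le\frac{2\|f\|_Q}{\sqrt w},\qquad
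\|V_{M'}-V_{M''}\|_\infty\le2\sqrt{H/w}\;\|\zeta_{M'}-\zeta_{M''}\|_Q .
\end{equation}
Write $\rho_x=\rho(Q_x,M_x)$. We have $\zeta_Q=0$, and $|\zeta_M(x)|\le H\rho_x$
by Lemma~\ref{lem:hell}. By \eqref{eq:sup} and \eqref{eq:small}, both $H\rho_x$
and $\|V_M-V_Q\|_\infty$ are at most $2H^{3/2}\eta(M)/\sqrt w\le\sqrt v/4$. Also
$\sigma_M^2\ge v$, because rewards and transitions are independent in $M$.
Lemma~\ref{lem:hell} gives
$|\sigma_Q(x)-\sigma_M(x)|\le H\rho_x+\|V_M-V_Q\|_\infty$, and therefore
\begin{equation}\label{eq:var}
\tfrac12\sigma_M\le\sigma_Q\le\tfrac32\sigma_M,\qquad
|\zeta_M(x)|\le\tfrac94\sigma_M(x)\rho_x\le5\sigma_Q(x)\rho_x .
\end{equation}
In particular $v_Q\ge v/4$. Since $H\le N$ and $N/v\ge8$,
\[
J\le2+\log_4(NH^3/v)\le4\log(N/v).
\]
So in both variants every design $\omega^j$ has weight at least $1/(8\ell)$ in
$\omega(Q)$. By \eqref{eq:var},
\begin{equation}\label{eq:zeta}
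\sum_x\omega^j(x)\frac{\zeta_M(x)^2}{\sigma_Q^2(x)}\le25\cdot8\,\ell\,\Phi=\alpha^2 .
\end{equation}

\medskip\noindent
\underline{Step 2. A set of nearly optimal candidates.}
For \NDP{}, let $\cS'=\cS_1\cup\dots\cup\cS_H$. For \NDL{}, let $\cS'$ be the last
layer in which $\pi_M$ and $\pi_Q$ differ, and use the candidates and designs of
that layer. In this case, for $s\in\cS'$, the pair $(s,\pi_M)$ has the same
feature as the candidate that plays $\pi_M(s)$ and then follows $\pi_Q$, and we
identify the two.

Let $\varepsilon=\max_{s\in\cS'}\Delta_{s,\pi_M}$, $\cA=\cA(\varepsilon)$ and
$\kappa=\kappa(\varepsilon)$. The set $\cA$ contains $(s,\pi_M)$ and $(s,\pi_Q)$
for all $s\in\cS'$. We claim that
\begin{equation}\label{eq:range}
v_Q\le\kappa\le NH^3 .
\end{equation}
For the lower bound, take $s\in\cS'$ with $\pi_M(s)\ne\pi_Q(s)$, and let
$x=(s,\pi_M(s))$. Then $\phi_{s,\pi_M}(x)^2=w_Q(x)\ge\omega(x)$ for every
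$\omega\in\Omega(Q)$. For the upper bound, \eqref{eq:reach} and
$\sigma_Q\le H/2$ give, for every candidate,
\[
|\phi_{s,\pi}|^2_{\cov}\le\tfrac14H^2N\,\|d_s^{\pi_Q}-d_s^\pi\|_1\le NH^3 .
\]

By \eqref{eq:range}, the smallest $j\ge1$ with $4^jv_Q\ge\kappa$ satisfies
$j\le J$ and $4^jv_Q\le4\kappa$. Then $\varepsilon_j\ge\varepsilon$, so
$|\phi_{s,\pi}|_{\omega^j}^2\le4\kappa$ on $\cA$. Cauchy--Schwarz and
\eqref{eq:zeta} give
\[
|\ip{\phi_{s,\pi}}{\zeta_M}|\le\gamma:=2\alpha\sqrt\kappa
\qquad\text{for all }(s,\pi)\in\cA .
\]
Note that $\gamma\ge\alpha\sqrt v>0$. By Lemma~\ref{lem:comp}(iii),
$\ip{\phi_{s,\pi_M}}{r_Q+\zeta_M}\le0$ for every $s\in\cS'$. Hence
$\varepsilon\le\gamma$. Define
\[
\psi_{s,\pi}=\phi_{s,\pi}-\phi_{s,\pi_M}=\sqrt{w_Q(s)}\,(d_s^{\pi_M}-d_s^\pi).
\]
Then
\begin{equation}\label{eq:gap}
\ip{\psi_{s,\pi}}{r_Q+\zeta_M}\le\varepsilon+2\gamma\le3\gamma
\qquad\text{for all }(s,\pi)\in\cA .
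\end{equation}

\medskip\noindent
\underline{Step 3. Two cheap perturbations of $M$.}
Fix any distribution $p$ over policies. Let
$\omega'=(3d^p_Q+\cov)/4\in\Omega(Q)$, so that $\omega'\ge w_Q/(4N)$. By the
definition of $\kappa$, some $(s,\pi)\in\cA$ has a feature $\phi=\phi_{s,\pi}$
with $|\phi|^2_{\omega'}\ge\kappa$. Set
\[
z(x)=\frac{9\gamma}{|\phi|^2_{\omega'}}\cdot\frac{\sigma_Q^2(x)\phi(x)}{\omega'(x)} .
\]
Then $\ip\phi z=9\gamma$ and
$\sum_x\omega'z^2/\sigma_Q^2\le81\gamma^2/\kappa=324\alpha^2$. By \eqref{eq:var},
\begin{equation}\label{eq:z}
\sum_x\omega'(x)\frac{z(x)^2}{\sigma_M^2(x)}\le729\,\alpha^2,\qquad
\|z/\sigma_M\|_Q\le54\sqrt N\alpha .
\end{equation}
By \eqref{eq:sup} and \eqref{eq:small}, $|z|/\sigma_M\le\sqrt v/(4H)\le\sigma_M/(4H)$.
So Lemma~\ref{lem:tilt}, with $Z=Z_M$, applies at every pair. It yields models
$M^+$ and $M^-$ with
\[
(M_x^\pm-M_x)Z_M=\pm z(x),\qquad
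\max\{\KL(M_x,M_x^\pm),\KL(M^\pm_x,M_x)\}\le\frac{4z(x)^2}{\sigma_M^2(x)} .
\]
Tilting by $b+V_M(s')$ preserves both the product form and the support, so
$M^\pm$ are MDPs. The triangle inequality for $\rho$ gives
\begin{equation}\label{eq:eta}
\eta(M^\pm)\le\eta(M)+2\|z/\sigma_M\|_Q\le109\sqrt N\alpha .
\end{equation}
For each $M'\in\{M,M^+,M^-\}$, \eqref{eq:small} now implies
$6H\eta(M')^2\le w/(4N)\le\cov(x)$ for all $x$. So $d^p_{M'}\le4\omega'$ by
Lemma~\ref{lem:comp}(i). With \eqref{eq:z},
\begin{equation}\label{eq:cost}
\max\{D^p(M,M^\pm),\,D^p(M^\pm,M)\}\le16\cdot729\,\alpha^2=11664\,\alpha^2 .
\end{equation}

\medskip\noindent
\underline{Step 4. One of the two is an alternative.}
By the definition of $\zeta$,
\[
\zeta_{M^\pm}=\zeta_M\pm z+\xi^\pm,\qquad
\xi^\pm(x)=(M^\pm_x-Q_x)(V_{M^\pm}-V_M).
\]
We have $|\xi^\pm(x)|\le2\rho(Q_x,M_x^\pm)\|V_{M^\pm}-V_M\|_\infty$. So
\eqref{eq:sup} gives
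\[
\|\xi^\pm\|_Q\le4\eta(M^\pm)\sqrt{H/w}\;\big(\|z\|_Q+\|\xi^\pm\|_Q\big).
\]
By \eqref{eq:eta} and \eqref{eq:small}, the factor $4\eta(M^\pm)\sqrt{H/w}$ is at
most $1/2$. Hence $\|\xi^\pm\|_Q\le8\eta(M^\pm)\sqrt{H/w}\,\|z\|_Q$. Also
$\|z\|_Q\le54H\sqrt N\alpha$ by \eqref{eq:z}. For
$\psi\in\{\psi_{s,\pi},\psi_{s,\pi_Q}\}$, Lemma~\ref{lem:comp}(ii) and
\eqref{eq:small} yield
\[
|\ip\psi{\xi^\pm}|\le2\sqrt H\,\|\xi^\pm\|_Q
\le16\cdot109\cdot54\;\frac{H^2N\alpha^2}{\sqrt w}\le\alpha\sqrt v\le\gamma .
\]
Suppose that $\pi_M$ is optimal in both $M^+$ and $M^-$. By
Lemma~\ref{lem:comp}(iii),
\[
\ip\psi{r_Q+\zeta_M\pm z+\xi^\pm}\ge0
\]
for both signs and both choices of $\psi$. With \eqref{eq:gap}, this gives
$|\ip\psi z|\le4\gamma$. But $\phi=\psi_{s,\pi}-\psi_{s,\pi_Q}$, so
$9\gamma=\ip\phi z\le8\gamma$, a contradiction.

Thus $M^+$ or $M^-$ belongs to $\Alt(M)$. Since $p$ was arbitrary,
\eqref{eq:cost} gives $R^\star(M)\le11664\,\alpha^2$. \hfill$\Box$

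\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n_T(x)$ be the number of visits to $x$ in $T$ episodes. The chain rule and
the data processing inequality (see \citealp{GMS}) give, for all models $M',M$
and every event $\mathcal E$,
\begin{equation}\label{eq:com}
\sum_x\EE_{M'}[n_T(x)]\,\KL(M'_x,M_x)\ge
\PP_{M'}[\mathcal E]\log\frac1{\PP_M[\mathcal E]}-\log2 .
\end{equation}

\subsection{Proof of (a)}

\underline{The instances.} The states are $c_1=s_1,c_2,\dots,c_H$ and
$o_2,\dots,o_H$, and we put $o_{H+1}=\bot$. Transitions are deterministic. For
$h<H$, action $1$ leads from $c_h$ to $c_{h+1}$. All other pairs in layer $h$
lead to $o_{h+1}$. The pairs $(c_h,a)$ that lead to $o_{h+1}$ are called
\emph{exits}. List them as $x_1,\dots,x_n$ in order of depth, where
$n=(A-1)H+1\ge\sqrt N$. Each episode uses exactly one exit.

Let $\Delta_j=2^j\tau$, with $\tau>0$ small. In $M^0$, exit $x_j$ has mean reward
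$1/2-\Delta_j$. The pairs $(o_h,a)$ with $a\ne1$ have mean $1/4$. The remaining
pairs, which we call the \emph{backbone}, have mean $1/2$. For $2\le i\le n$, let
$M^i$ be $M^0$ with the mean of $x_i$ raised to $1/2+\Delta_i$.

For small $\tau$, all these MDPs lie in $\Lambda$, with $w=1$ and $v\ge3/16$, and
$\pi_{M^i}\ne\pi_{M^0}$. The divergence between $M^0_{x_i}$ and $M^i_{x_i}$ is at
most $22\Delta_i^2$ in each direction. In particular
$R^\star(M^i)\le22\Delta_i^2\le\epsilon$.

\medskip\noindent
\underline{The oracle exponents.} We show that
$R_\star(M^i)\ge\Delta_i^2/(50i)$ for small $\tau$. Choose $p$ so that
$\omega=d^p_{M^i}$ is at least $1/4$ on the backbone, at least $1/(4A)$ on every
pair $(o_h,a)$, and at least $i/(8\max\{i,j\}^2)$ on $x_j$. This is possible. Two
paths cover the backbone, $A-1$ paths cover the other pairs $(o_h,a)$, and the
exit weights sum to at most $1/4$.

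First let $M'\in\Alt(M^i)$ have the same transitions as $M^i$, and let
$z=r_{M'}-r_{M^i}$. By Pinsker's inequality, both divergences in
\eqref{eq:oracles} are at least $2\sum_x\omega(x)z(x)^2$. Some one-step deviation
from $\pi_{M^i}$ is profitable in $M'$. If it occurs at a state $o_h$, then $z$
closes a gap of $1/4$, at a cost bounded below independently of $\tau$.

Otherwise the deviation replaces an exit $x_j$ by an exit $x_k$, where either
$j=i$ or $i<j<k$. With $m=\max\{i,j,k\}$, its gap in $M^i$ is at least
$\Delta_m/2$. The two paths differ in $x_j$, $x_k$ and at most $2m$ backbone
pairs. The sum of $1/\omega$ over these pairs is at most
$16m^2/i+8m\le24m^2/i$. By Cauchy--Schwarz and $\Delta_m/m\ge\Delta_i/i$,
\[
2\sum_x\omega(x)z(x)^2\ge\frac{i\Delta_m^2}{48m^2}\ge\frac{\Delta_i^2}{48i}.
\]

Now let $M'$ have different transitions. Then $D^p(M',M^i)=\infty$, as one sees in
the first layer where they differ. If $D^p(M^i,M')\le\Delta_i^2$, then every
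transition of $M'$ deviates with probability $O(\tau^2)$, for fixed $A$ and $H$.
This changes all policy values by $O(\tau^2)$. So $z$ must still close one of the
above gaps up to $O(\tau^2)$, and the bound holds with $50$ in place of $48$.

\medskip\noindent
\underline{The learner.} Let $a_i=\liminf_T\EE_{M^0}[n_T(x_i)]/T$, so that
$\sum_ia_i\le1$. Apply \eqref{eq:com} with $M'=M^0$, $M=M^i$ and
$\mathcal E=\{\hat\pi=\pi_{M^0}\}$. By consistency,
\[
\mathsf E(M^i)\le22\,a_i\Delta_i^2\le1100\,i\,a_i\,R_\star(M^i).
\]
Some $i\ge2$ satisfies $i\,a_i\le\big(\sum_{j=2}^n1/j\big)^{-1}\le2/\log n\le4/\log N$.
\hfill$\Box$

\subsection{Proof of (b)}

\underline{The instances.} Layers $1,\dots,H-1$ form a complete binary tree with
deterministic transitions, and $\cS_H=\{o,g\}$. Layer $H-1$ has
$n=2^{H-1}\ge N/3$ pairs. For such a pair $x$ and $k\in\{1,2\}$, define $M^{x,k}$
as follows. The pair $x$ leads to $g$ with probability $w\le1/2$, and to $o$
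otherwise. The other pairs of that layer lead to $o$. In every state one action
has mean reward $3/4$ and the other has mean $1/4$. The better action is $k$ at
$g$, and $1$ elsewhere. Then $M^{x,k}\in\Lambda$, all action-value gaps equal
$1/2$, $w(M^{x,k})=w$ and $v(M^{x,k})=3/16$.

\medskip\noindent
\underline{The oracle exponents.} Let $p$ be the following mixture. With
probability $1/2$, go to $x$ and then act uniformly at random. Otherwise, use a
uniformly random policy. Both divergences in \eqref{eq:oracles} dominate the
squared Hellinger distance between the laws of one episode under $M^{x,k}$ and
$M'$. Suppose that this squared distance is at most $w/1000$. We show that
$M'\notin\Alt(M^{x,k})$.

Each pair outside $g$ is visited with probability bounded below independently of
$w$. So at these pairs the two models differ by $O(\sqrt w)$ in total variation.
In particular they lead to $g$ with probability $O(\sqrt w)$. For small $w$, the
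optimal actions outside $g$ are therefore unchanged.

Under $M^{x,k}$, each pair $(g,a)$ is visited with probability $m\ge w/4$. Its
two reward values then occur with joint probabilities $3m/4$ and $m/4$. The
square roots of these numbers differ by more than $0.36\sqrt m$. Under $M'$, each
square root moves by at most $\sqrt{w/1000}<0.07\sqrt m$. So both mean rewards at
$g$ stay on their side of $1/2$, and the optimal action at $g$ is unchanged too.
Hence $R_\star(M^{x,k})\ge w/1000$.

\medskip\noindent
\underline{The learner.} Let $M^0$ be the same model with all pairs of layer
$H-1$ leading to $o$. For every $T$, some $x$ in that layer has
$\EE_{M^0}[n_T(x)]\le T/n$, and some $k$ has $\PP_{M^0}[\hat\pi(g)\ne k]\ge1/2$.
One choice of $(x,k)$ works for infinitely many $T$. Apply \eqref{eq:com} with
$M'=M^0$, $M=M^{x,k}$ and $\mathcal E=\{\hat\pi(g)\ne k\}$. The left side is at
most $(T/n)\log\frac1{1-w}\le2wT/n$. Therefore
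$\mathsf E(M^{x,k})\le4w/n\le12w/N$. \hfill$\Box$

\end{document}
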